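\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathbb{W}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Nm}{N_{\min}}
\newcommand{\lam}{\lambda_{\bm N,\W}}
\newcommand{\PPhi}{\mathcal{P}_{\bm\Phi}}
\newcommand{\PPsi}{\mathcal{P}_{\bm\Psi}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Approximating\\ Multi-Dimensional Multiband Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how many atoms are needed to represent a box of uniform samples of a multi-dimensional multiband signal. Li, Huang, Liu and Wang showed that, for cubic or parallelepipedic subbands, the answer is asymptotically the number of samples times the volume of the subbands. We give short, self-contained proofs of their results. The main step is to filter tensors whose spectra vanish on part of the discrete Fourier grid. For every fixed frequency set whose boundary has measure zero, it shows that all but an arbitrarily small fixed fraction of the eigenvalues of the time- and band-limited operator approach 0 or 1, exponentially fast in the shortest side of the box. No estimate for discrete prolate spheroidal sequences (DPSSs) is used. Two energy inequalities then show that, up to a small fixed fraction of the atoms, the optimal dictionary is approximated by the dictionaries of the individual subbands, which in the cubic case are built from modulated DPSSs. For finitely many disjoint convex subbands, Parseval's identity bounds the width of the eigenvalue transition with an explicit constant. The proofs hold in every dimension.
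\end{abstract}

\begin{IEEEkeywords}
Multi-dimensional signals, multiband signals, eigenvalue clustering, discrete Fourier transform, discrete prolate spheroidal sequences
\end{IEEEkeywords}

\section{Introduction}

Many methods for compressing, denoising and reconstructing signals begin with a small dictionary whose span nearly contains the signals of interest. For a multiband signal, whose spectrum occupies a few known regions, one expects the size of this dictionary to be the number of samples times the measure of those regions. To justify this rule, one shows that the associated time- and band-limited operator has about that many eigenvalues near 1 and that almost all the others are near 0.

For 1-dimensional (1-D) signals, the eigenvalues cluster exponentially fast. For one band this follows from Slepian's asymptotic analysis of the discrete prolate spheroidal sequences (DPSSs) \cite{slepian,davenport}. Zhu and Wakin \cite{zhu} deduced the multiband case and compared the optimal dictionary with one made of modulated DPSSs. Non-asymptotic bounds were later obtained from displacement structure and Zolotarev numbers \cite{karnik,gomez26}, and carried to Cartesian products in \cite{gomez25}. For the continuous operator, Kulikov \cite{kulikov} proved exponential clustering near 1 with the Bargmann transform.

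For multi-dimensional signals, the results that concern us are those of Li, Huang, Liu and Wang \cite{li}, proved there in two dimensions. Their central result is exponential clustering for a union of cubic subbands. Its proof starts from Slepian's asymptotics and passes through tensor products, Weyl's inequality, approximate eigen-tensors, correlation bounds for DPSSs and Gershgorin's theorem. They use it to compare dictionaries. They also bound the number of intermediate eigenvalues for cubic and parallelepipedic subbands, in the second case by a long estimate of double sums of sinc functions.

More general shapes have been treated by other methods. Wave packets, dyadic or Whitney decompositions and Schatten quasi-norms give strong transition bounds \cite{marceca,larsen,azimifard}. In particular, the bounds of \cite{azimifard}, which concern dilated domains in $\mathbb{R}^d$, remain effective at exponentially small thresholds. When the threshold is fixed, Hughes, Israel and Mayeli \cite{hughes} give a short trace argument for sets of finite perimeter in $\mathbb{R}^d$, based on the Fourier characterization of Besov spaces and a dyadic summation.

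In this paper, we recover all the theorems in the main section of \cite{li}, namely Theorems 3 and 5--10 there. Our tools are Parseval's identity, the Weierstrass approximation theorem and elementary linear algebra. The contributions are the following.
\begin{itemize}
\item We show by a dimension count that a finite impulse response (FIR) filter that is small outside the band yields a lower bound on the number of eigenvalues near 1. Powers of one fixed filter then give exponential clustering, at both ends of the spectrum, for every fixed frequency set whose boundary has measure zero. This includes parallelepipedic subbands, for which \cite{li} has no exponential bound.
\item For fixed disjoint subbands of this kind, we obtain both dictionary comparisons directly from the clustering, without estimating inner products between atoms. The error bounds have no prefactor that grows with the number of samples.
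\item For disjoint convex subbands, we bound the number of intermediate eigenvalues by one calculation, which uses only that a line meets a convex set in an interval. It covers cubes and parallelepipeds together.
\end{itemize}

Several ingredients have a history. Imposing one linear condition for each point of a Nyquist grid and applying the max--min principle is a device of Landau \cite{landau65,landau67}. It was used to locate the eigenvalue transition; see \cite[Theorem 3.3]{zhu} for a discrete result of that type. Repeating a filter to deepen its stopband is standard \cite{kaiser}, and high powers of a sinc kernel play a related role in \cite{azimifard}. What we add is the combination of the two in Lemma~\ref{lem:filter}, where the discrete Parseval identity shows that filtering cannot reduce the norm of a test tensor. The dictionary bounds are elementary relatives of the $\sin\Theta$ theorem \cite{davis}. The transition bound follows the classical comparison of the traces of an operator and its square, as in \cite{landau67,zhu,li,hughes}, and we only shorten the estimate of their difference. We do not improve the threshold dependence obtained in \cite{karnik,gomez26,marceca,larsen,azimifard}.

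Section~\ref{sec:1d} recalls the 1-D setting, and Section~\ref{sec:model} sets up the multi-dimensional model. Section~\ref{sec:main} states the results and checks that they contain those of \cite{li}. Section~\ref{sec:end} concludes. The proofs are in the appendices.

Boldface letters denote vectors and tensors, $j=\sqrt{-1}$, and logarithms are natural. Frequencies lie in the torus $\T^d=\mathbb{R}^d/\mathbb{Z}^d$, represented by $[-\frac12,\frac12]^d$. A measurable set $\W\subset\T^d$ has measure $\|\W\|$ and complement $\W^c$. Sets called disjoint may overlap in measure zero. The Frobenius norm is $\|\cdot\|_F$.

\section{Preliminaries on 1-D Multiband Signals}\label{sec:1d}

Take $N$ consecutive samples of a zero-mean stationary sequence whose power spectrum is the indicator of $\W\subset\T$. Their covariance matrix is
\begin{equation}
\bm B_{N,\W}[m,n]=\int_{\W}e^{j2\pi f(m-n)}\dd f,\quad 0\le m,n<N.
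\end{equation}
In the band-limited case $\W=[-W,W]$, its eigenvectors are by definition the DPSSs. In the band-pass case $\W=[f_c-W,f_c+W]$, the eigenvalues are the same and the $n$-th entry of each eigenvector is multiplied by $e^{j2\pi f_cn}$. These vectors are the modulated DPSSs.

In the multiband case, $\W$ is a finite union of intervals. For fixed $\W$ and $\epsilon$, the eigenvalues with index below $N\|\W\|(1-\epsilon)$ tend to 1, and those with index above $N\|\W\|(1+\epsilon)$ tend to 0, exponentially in $N$ \cite[Theorem 3.4]{zhu}. We assume neither this result nor its single-band version. Both follow from Theorem~\ref{thm:cluster} with $d=1$.

\section{Multi-dimensional Multiband Signals}\label{sec:model}

Let $\bm N=(N_0,\dots,N_{d-1})$, and let the samples be indexed by $\mathcal N=\prod_{a=0}^{d-1}\{0,\dots,N_a-1\}$. Put
\begin{equation}
L=\prod_a N_a,\qquad \Nm=\min_a N_a .
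\end{equation}
The setting of \cite{li} is $d=2$ and $\bm N=(M,N)$, so that $L=MN$.

For measurable $\W\subset\T^d$, the time- and band-limited operator acts on tensors $\bm y\in\mathbb{C}^{\mathcal N}$ by
\begin{equation}\label{eq:op}
\begin{aligned}
\B_{\bm N,\W}(\bm y)[\bm m]&=\sum_{\bm n\in\mathcal N}b[\bm m-\bm n]\,\bm y[\bm n],\\
b[\bm k]&=\int_{\W}e^{j2\pi\langle\bm f,\bm k\rangle}\dd\bm f .
\end{aligned}
\end{equation}
As in one dimension, it is the covariance of the sampled signal when the power spectrum is the indicator of $\W$. We list its eigenvalues as $\lam^{(0)}\ge\dots\ge\lam^{(L-1)}$.

For a multiband signal, $\W$ is a union of $J$ disjoint subbands $\W_0,\dots,\W_{J-1}$. A subband is \emph{cubic} if it is a product of intervals, and \emph{parallelepipedic} if it is an invertible affine image of such a product. For one cubic subband, $b$ factors over the coordinates. Its eigen-tensors can therefore be taken to be outer products of modulated DPSSs.

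Define the spectrum of $\bm y$ and its energy in $\W$ by
\begin{equation*}
\tilde{\bm y}(\bm f)=\sum_{\bm n}\bm y[\bm n]e^{-j2\pi\langle\bm f,\bm n\rangle},\quad
\|\bm y\|_{\W}^2=\int_{\W}|\tilde{\bm y}|^2\dd\bm f .
\end{equation*}
Expanding the square gives
\begin{equation}\label{eq:form}
\langle\B_{\bm N,\W}\bm y,\bm y\rangle=\|\bm y\|_{\W}^2 .
\end{equation}
Let $\mathcal G\subset\T^d$ be the grid of the discrete Fourier transform, consisting of the $L$ points $(n_0/N_0,\dots,n_{d-1}/N_{d-1})$ with $\bm n\in\mathcal N$. Parseval's identity holds both on the torus and on the grid:
\begin{equation}\label{eq:parseval}
\|\bm y\|_F^2=\int_{\T^d}|\tilde{\bm y}|^2\dd\bm f=\frac1L\sum_{\bm g\in\mathcal G}|\tilde{\bm y}(\bm g)|^2 .
\end{equation}
By \eqref{eq:form} and \eqref{eq:parseval}, the eigenvalues lie in $[0,1]$. They lie in $(0,1)$ when $0<\|\W\|<1$, because a nonzero trigonometric polynomial is nonzero almost everywhere. Finally, \eqref{eq:op} gives
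\begin{equation}\label{eq:basic}
\begin{gathered}
\tr\B_{\bm N,\W}=L\|\W\|,\qquad \B_{\bm N,\W^c}=I-\B_{\bm N,\W},\\
\B_{\bm N,\W}=\sum_{i=0}^{J-1}\B_{\bm N,\W_i}.
\end{gathered}
\end{equation}

\section{Main Result}\label{sec:main}

Section~\ref{sub:filter} turns a filter into an eigenvalue bound. Section~\ref{sub:cluster} deduces the main theorem on clustering, and Section~\ref{sub:dict} applies it to dictionaries. Section~\ref{sub:trans}, which is independent of the other three, bounds the width of the transition.

\subsection{Eigenvalue Bounds from an FIR Filter}\label{sub:filter}

By a filter of order $D$ we mean a tensor $\bm h$ supported in $\{0,\dots,D\}^d$. Its frequency response is $\tilde{\bm h}$.

\begin{lemma}\label{lem:filter}
Let $\W\subset\T^d$ be measurable, and let $\bm h$ be a filter of order $D<\Nm$ with $|\tilde{\bm h}|\le\eta$ on $\W^c$. Let $R$ be the number of points of $\mathcal G$ at which $|\tilde{\bm h}|\ge1$. Then
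\begin{equation}
\#\{p:\lam^{(p)}\ge1-\eta^2\}\ \ge\ R-\frac{dDL}{\Nm}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:filter}.
\end{proof}

Thus each grid point in the passband supplies one eigenvalue near 1, apart from a loss proportional to the order of the filter.

\subsection{Eigenvalues for Multi-dimensional Multiband Signals}\label{sub:cluster}

Applying a filter $m$ times multiplies its order by $m$ and replaces $\eta$ by $\eta^m$. Taking $m$ to be a small multiple of $\Nm$ gives the main theorem.

\begin{theorem}\label{thm:cluster}
Let $\W\subset\T^d$ have positive measure and a boundary of measure zero, and fix $\epsilon>0$. There are $c>0$ and $n_0$, depending only on $\W$ and $\epsilon$, such that for $\Nm\ge n_0$,
\begin{align}
\lam^{(p)}&\ge1-e^{-c\Nm} &&\text{if } p\le L\|\W\|(1-\epsilon),\label{eq:one}\\
\lam^{(p)}&\le e^{-c\Nm} &&\text{if } p\ge L\|\W\|(1+\epsilon).\label{eq:zero}
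\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:cluster}.
\end{proof}

The theorem applies to every finite union of cubic or parallelepipedic subbands, with no restriction on the ratios of the $N_a$. For $d=2$ and one cubic subband it gives \cite[Theorem 3]{li}. For $J$ cubic subbands, \eqref{eq:zero} gives \cite[Theorem 6]{li}. The range in \cite[Theorem 7]{li} is $p\le J-1+\lfloor L\|\W\|(1-\epsilon)\rfloor$, which is covered by \eqref{eq:one} with $\epsilon/2$ in place of $\epsilon$ once $\epsilon L\|\W\|\ge2J$. That theorem therefore holds without its factor $M^2N^2$. If a prefactor is allowed, as it is in \cite{li}, the prefactor $e^{cn_0}$ covers $\Nm<n_0$ trivially.

For the dictionary size, let $\bm x$ be a zero-mean random tensor with covariance $\B_{\bm N,\W}$. Its mean energy is $L\|\W\|$. Projecting it on the first $p$ eigen-tensors leaves the mean squared error $\sum_{k\ge p}\lam^{(k)}$. For $p\ge L\|\W\|(1+\epsilon)$ and $\Nm\ge n_0$, the relative error is thus at most $e^{-c\Nm}/\|\W\|$. Conversely, any $p$ fixed atoms capture mean energy at most $p$. So $p\le L\|\W\|(1-\epsilon)$ forces a relative error of at least $\epsilon$.

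\subsection{Approximation by the Dictionaries of the Subbands}\label{sub:dict}

Let $p,q_0,\dots,q_{J-1}\in\{1,\dots,L\}$, and choose an orthonormal eigenbasis for each operator. The dictionary $\bm\Phi$ consists of the first $p$ eigen-tensors of $\B_{\bm N,\W}$. The dictionary $\bm\Psi$ collects the first $q_i$ eigen-tensors of $\B_{\bm N,\W_i}$ for every $i$. For cubic subbands, $\bm\Psi$ is the modulated DPSS dictionary of \cite{li}. Write $\mathcal S_{\bm\Phi},\mathcal S_{\bm\Psi}$ for the spans and $\PPhi,\PPsi$ for the orthogonal projections on them. As in \cite{zhu,li}, the angle $\Theta$ between the spans is defined by
\begin{equation*}
\cos\Theta=
\begin{cases}
\displaystyle\inf_{\bm\phi\in\mathcal S_{\bm\Phi},\,\|\bm\phi\|_F=1}\|\PPsi\bm\phi\|_F,& p\le\sum_iq_i,\\[2ex]
\displaystyle\inf_{\bm\psi\in\mathcal S_{\bm\Psi},\,\|\bm\psi\|_F=1}\|\PPhi\bm\psi\|_F,& p>\sum_iq_i.
\end{cases}
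\end{equation*}

\begin{theorem}\label{thm:dict1}
Let $\W$ be a union of $J$ disjoint subbands $\W_i$, each with positive measure and a boundary of measure zero, and fix $\epsilon\in(0,1)$. There are $c>0$ and $n_0$, depending only on the subbands and $\epsilon$, such that the following holds for $\Nm\ge n_0$ with $\delta=e^{-c\Nm}$. If $p\ge L\|\W\|(1+\epsilon)$ and $q_i\le L\|\W_i\|(1-\epsilon)$ for all $i$, then every atom $\bm\psi$ of $\bm\Psi$ satisfies
\begin{equation}
\|\bm\psi-\PPhi\bm\psi\|_F^2\le2\delta,
\end{equation}
and $\cos^2\Theta\ge1-8J^2\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dict1}.
\end{proof}

\begin{theorem}\label{thm:dict2}
Let the subbands, $\epsilon$, $n_0$ and $\delta$ be as in Theorem~\ref{thm:dict1}, and let $\Nm\ge n_0$. If $p\le L\|\W\|(1-\epsilon)$ and $q_i\ge L\|\W_i\|(1+\epsilon)$ for all $i$, then every $\bm\phi\in\mathcal S_{\bm\Phi}$ of unit norm satisfies
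\begin{equation}
\|\bm\phi-\PPsi\bm\phi\|_F^2\le2J\delta.
\end{equation}
Equivalently, $\cos^2\Theta\ge1-2J\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dict2}.
\end{proof}

These ranges of $p$ and $q_i$ contain those of \cite[Theorems 8 and 9]{li}. The bounds there are written in terms of the constants in the clustering estimates, which apply for large $M$ and $N$. By Theorem~\ref{thm:cluster}, we may take every prefactor to be 1 and every rate to be $c$. In \cite[Theorem 8]{li}, the bound for an atom is then $2\delta/(1-2\delta)^2$, and the lower bound for $\cos^2\Theta$ is at most $1-3MN\sqrt\delta$. In \cite[Theorem 9]{li}, the bound for an atom is $\chi_2=(12M^2N^2+2MN)\delta$, and the lower bound for $\cos^2\Theta$ is $1-MN\chi_2$. For large $M$ and $N$, Theorems~\ref{thm:dict1} and~\ref{thm:dict2} imply all four.

\subsection{Eigenvalue Transition for Cubic and Parallelepipedic Subbands}\label{sub:trans}

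The last result holds for all sample sizes and needs only convexity of the subbands.

\begin{theorem}\label{thm:trans}
Let $\W$ be a union of $J$ disjoint convex subsets of $[-\frac12,\frac12]^d$, and put
\begin{equation}
\Delta=\frac{2JL}{\pi^2}\sum_{a=0}^{d-1}\frac{2+\log N_a}{N_a}.
\end{equation}
For every $\bm N$ and every $\epsilon\in(0,\frac12)$,
\begin{align}
\#\{p:\epsilon\le\lam^{(p)}\le1-\epsilon\}&\le\frac{\Delta}{\epsilon(1-\epsilon)},\label{eq:plunge}\\
\Bigl|\#\{p:\lam^{(p)}>1-\epsilon\}-L\|\W\|\Bigr|&\le\frac{\Delta}{\epsilon}.\label{eq:count}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:trans}.
\end{proof}

For $d=2$ and $M,N\ge2$, we have $\Delta=O(JM\log N+JN\log M)$. Hence \eqref{eq:plunge} gives \cite[Theorem 5]{li} for cubic subbands and \cite[Theorem 10]{li} for parallelograms. The implied constant is absolute, and in particular does not depend on the slopes of the parallelograms.

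\section{Conclusion}\label{sec:end}

For a fixed frequency set whose boundary has measure zero, exponential clustering follows from one filter, a dimension count and the two forms of Parseval's identity. The dictionary comparisons follow from the clustering, and a separate short trace calculation bounds the transition for convex subbands. Together these recover the theorems of \cite{li}. The rate $c$ depends on the order of the chosen filter, and we have not tried to optimize it.

\appendices

\section{Proof of Lemma~\ref{lem:filter}}\label{ap:filter}

Let $U$ be the space of tensors $\bm u$ supported in $\prod_a\{0,\dots,N_a-D-1\}$ whose spectra vanish at the $L-R$ grid points where $|\tilde{\bm h}|<1$. Counting linear conditions, and using $(1-D/\Nm)^d\ge1-dD/\Nm$, we get
\begin{equation*}
\dim U\ge\prod_a(N_a-D)-(L-R)\ge R-\frac{dDL}{\Nm}.
\end{equation*}
For $\bm u\in U$, the convolution $\bm y=\bm h*\bm u$ is supported in $\mathcal N$ and has spectrum $\tilde{\bm y}=\tilde{\bm h}\tilde{\bm u}$. At each grid point, either $|\tilde{\bm h}|\ge1$ or $\tilde{\bm u}=0$. Hence $|\tilde{\bm u}|\le|\tilde{\bm y}|$ on $\mathcal G$, and \eqref{eq:parseval} gives $\|\bm u\|_F\le\|\bm y\|_F$. Therefore $\bm u\mapsto\bm y$ is injective, and
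\begin{equation*}
\|\bm y\|_{\W^c}^2\le\eta^2\|\bm u\|_F^2\le\eta^2\|\bm y\|_F^2 .
\end{equation*}
By \eqref{eq:form}, $\langle\B_{\bm N,\W}\bm y,\bm y\rangle\ge(1-\eta^2)\|\bm y\|_F^2$ on a space of dimension $\dim U$. By the max--min principle, at least $\dim U$ eigenvalues are at least $1-\eta^2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:cluster}}\label{ap:cluster}

Let $\W$ be any set whose boundary has measure zero, and let $0<\gamma\le1$. We claim that, for some $c>0$ and all large $\Nm$,
\begin{equation}\label{eq:claim}
\#\{p:\lam^{(p)}\ge1-e^{-c\Nm}\}>L(\|\W\|-\gamma).
\end{equation}

The interior of $\W$ has measure $\|\W\|$, so it contains a finite union $K$ of closed boxes with $\|K\|>\|\W\|-\gamma/2$. The fraction of grid points lying in $K$ is a Riemann sum for $\|K\|$. For large $\Nm$, the set $K$ thus contains more than $L(\|\W\|-\gamma/2)$ grid points.

Take a continuous function on $\T^d$ that equals 2 on $K$ and 0 outside the interior of $\W$. By the Weierstrass theorem, some trigonometric polynomial $Q$ is uniformly within $\frac12$ of it. Then
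\begin{equation*}
|Q|\ge1\ \text{ on }K,\qquad |Q|\le\tfrac12\ \text{ on }\W^c .
\end{equation*}
Shifting the coefficients of $Q$ does not change $|Q|$, so we may assume that $Q$ is the response of a filter of some order $D_0\ge1$. This filter does not depend on $\bm N$.

Apply Lemma~\ref{lem:filter} to the filter with response $Q^m$, where
\begin{equation*}
m=\Bigl\lfloor\frac{\gamma\Nm}{2dD_0}\Bigr\rfloor,\qquad D=mD_0,\qquad\eta=2^{-m}.
\end{equation*}
Here $R>L(\|\W\|-\gamma/2)$ and $dD/\Nm\le\gamma/2$. So more than $L(\|\W\|-\gamma)$ eigenvalues are at least $1-4^{-m}$. With $c=\gamma/(4dD_0)$, we have $m\ge c\Nm$ for large $\Nm$, and \eqref{eq:claim} follows.

Now take $\gamma=\min(1,\epsilon\|\W\|)$. Then \eqref{eq:claim} gives \eqref{eq:one}. The set $\W^c$ has the same boundary as $\W$, so \eqref{eq:claim} holds for it too, after decreasing $c$ if necessary. Since $\B_{\bm N,\W^c}=I-\B_{\bm N,\W}$, fewer than $L(\|\W\|+\gamma)$ eigenvalues of $\B_{\bm N,\W}$ exceed $e^{-c\Nm}$. This gives \eqref{eq:zero}.\hfill$\square$

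\section{Proof of Theorem~\ref{thm:dict1}}\label{ap:dict1}

Choose $c$ and $n_0$ so that Theorem~\ref{thm:cluster} holds for $\W$ and for every $\W_i$, and so that $J\sqrt\delta\le\frac12$ for $\Nm\ge n_0$.

The eigenvalues of $\B_{\bm N,\W}$ omitted from $\bm\Phi$ are at most $\frac12$. Hence $I-\PPhi\preceq2(I-\B_{\bm N,\W})$, that is,
\begin{equation}\label{eq:res}
\|\bm y-\PPhi\bm y\|_F^2\le2\|\bm y\|_{\W^c}^2\quad\text{for all }\bm y.
\end{equation}
The eigenvalues of $\B_{\bm N,\W_i}$ retained in $\bm\Psi$ are at least $1-\delta$. So every combination $\bm\psi_i$ of the atoms of the $i$-th subband satisfies
\begin{equation}\label{eq:leak}
\|\bm\psi_i\|_{\W_i^c}\le\sqrt\delta\,\|\bm\psi_i\|_F .
\end{equation}
As $\W^c\subset\W_i^c$, these two inequalities give the bound for an atom.

For a general element $\bm\psi=\sum_i\bm\psi_i$ of $\mathcal S_{\bm\Psi}$, choose $k$ so that $s=\|\bm\psi_k\|_F$ is largest. The triangle inequality, \eqref{eq:leak} and the disjointness of the subbands give
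\begin{align*}
\|\bm\psi\|_{\W^c}&\le J\sqrt\delta\,s,\\
\|\bm\psi\|_F\ge\|\bm\psi\|_{\W_k}&\ge(1-\sqrt\delta)s-(J-1)\sqrt\delta\,s\ge s/2 .
\end{align*}
By \eqref{eq:res}, $\|\bm\psi-\PPhi\bm\psi\|_F^2\le8J^2\delta\|\bm\psi\|_F^2$. Since $p>\sum_iq_i$, this is the bound on the angle.\hfill$\square$

\section{Proof of Theorem~\ref{thm:dict2}}\label{ap:dict2}

Keep $c$ and $n_0$ from Appendix~\ref{ap:dict1}, and put $\bm r=\bm\phi-\PPsi\bm\phi$. The eigenvalues of $\B_{\bm N,\W}$ retained in $\bm\Phi$ are at least $\frac12$. The tensor $\bm r$ is orthogonal to the first $q_i$ eigen-tensors of $\B_{\bm N,\W_i}$, whose remaining eigenvalues are at most $\delta$. By \eqref{eq:form},
\begin{equation*}
\tfrac12\|\PPhi\bm r\|_F^2\le\|\bm r\|_{\W}^2=\sum_i\|\bm r\|_{\W_i}^2\le J\delta\|\bm r\|_F^2 .
\end{equation*}
Since $\bm\phi\in\mathcal S_{\bm\Phi}$ has unit norm,
\begin{equation*}
\|\bm r\|_F^2=\langle\bm r,\bm\phi\rangle=\langle\PPhi\bm r,\bm\phi\rangle\le\sqrt{2J\delta}\,\|\bm r\|_F .
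\end{equation*}
Thus $\|\bm r\|_F^2\le2J\delta$. As $p<\sum_iq_i$, this is also the bound on the angle.\hfill$\square$

\section{Proof of Theorem~\ref{thm:trans}}\label{ap:trans}

Write $\B=\B_{\bm N,\W}$ and $\B_i=\B_{\bm N,\W_i}$. It suffices to prove
\begin{equation}\label{eq:defect}
\tr(\B-\B^2)=\sum_p\lam^{(p)}\bigl(1-\lam^{(p)}\bigr)\le\Delta .
\end{equation}
Indeed, each eigenvalue in $[\epsilon,1-\epsilon]$ contributes at least $\epsilon(1-\epsilon)$ to the sum, which gives \eqref{eq:plunge}. Summing $|\mathbf 1_{\{\lambda>1-\epsilon\}}-\lambda|\le\lambda(1-\lambda)/\epsilon$ over the eigenvalues and using \eqref{eq:basic} gives \eqref{eq:count}.

The $\B_i$ are positive semidefinite, so $\tr(\B_i\B_k)\ge0$ and $\tr(\B-\B^2)\le\sum_i\tr(\B_i-\B_i^2)$. We may therefore assume that $J=1$.

Parseval's identity for the indicator of $\W$ gives $\tr\B=L\sum_{\bm k\in\mathbb{Z}^d}|b[\bm k]|^2$. The difference $\bm m-\bm n=\bm k$ occurs $L\prod_a(1-t_a)$ times in \eqref{eq:op}, where $t_a=\min(1,|k_a|/N_a)$. Since $1-\prod_a(1-t_a)\le\sum_at_a$,
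\begin{equation}\label{eq:sum}
\tr(\B-\B^2)\le L\sum_a\sum_{\bm k\in\mathbb{Z}^d}|b[\bm k]|^2\min\Bigl(1,\frac{|k_a|}{N_a}\Bigr).
\end{equation}

Fix an axis $a$ and an integer $s\ne0$. When the other $d-1$ frequency coordinates $\bm f'$ are fixed, the section of the convex set $\W$ is an interval $A(\bm f')$, possibly empty. The numbers $b[\bm k]$ with $k_a=s$ are the Fourier coefficients of the function
\begin{equation*}
\bm f'\longmapsto\int_{A(\bm f')}e^{j2\pi st}\dd t ,
\end{equation*}
whose modulus is at most $1/(\pi|s|)$. By Parseval's identity on $\T^{d-1}$ (or directly, if $d=1$),
\begin{equation*}
\sum_{\bm k:\,k_a=s}|b[\bm k]|^2\le\frac1{\pi^2s^2}.
\end{equation*}
The inner sum in \eqref{eq:sum} is consequently at most
\begin{equation*}
\frac2{\pi^2}\Biggl(\frac1{N_a}\sum_{s=1}^{N_a}\frac1s+\sum_{s>N_a}\frac1{s^2}\Biggr)\le\frac2{\pi^2}\cdot\frac{2+\log N_a}{N_a}.
\end{equation*}
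Summing over $a$ proves \eqref{eq:defect}.\hfill$\square$

\end{document}
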